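# Capacity Bounds for Vertically-Drifted First Arrival Position Channels: A Short Pathwise Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lo, Wu and Hsieh bounded the capacity of the vertically-drifted first arrival position (VDFAP) channel under a second-moment constraint. In this channel, molecules diffuse isotropically with a constant drift pointing straight at an absorbing hyperplane. We give a short, self-contained proof of their bounds for every receiver dimension $d\ge1$, and of their closed forms for $d=2$. The proof observes one trajectory at two parallel planes and takes the two arrival points as the channel input and output. It uses no characteristic function, integral table or special-function inequality. It also shows, for every $d$, that the lower bound is strictly positive and that its supremum is attained at the full input budget. The original proof gives these two facts for $d=2$.

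**Index Terms:** molecular communication, first arrival position, strong Markov property, channel capacity.

## I. Introduction

A diffusing molecule can carry a message in the place where it is released. An absorbing receiver sees where the molecule lands, and the sideways motion along the way acts as noise. This model of molecular communication is the first arrival position (FAP) channel.

### A. Background on FAP Channels

FAP densities in two and three space dimensions were studied in [2], [3]. For drift perpendicular to the receiver, Lee, Lo, Wu and Hsieh proved lower and upper capacity bounds, with closed forms in three-dimensional space [1, Theorems 1–2, Corollaries 1–2]. Their proof computes the characteristic function (CF) of the noise from its Bessel density. The closed forms also rely on a quoted logarithmic Bessel integral and on inequalities for the exponential integral.

Lee later derived the density in all dimensions [4] and shortened the analysis of the noise [5, Sec. III]. That analysis treats the noise as a Gaussian mixture of normal inverse Gaussian type [6]. It quotes the density, mean and Laplace transform of the inverse Gaussian (IG) arrival time, and obtains the convolution rule from the CF. The shortest complete proof we know from the literature combines it with Section V and Appendices B–C of [1].

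### B. Main Results of this Work

We prove all four statements of [1] over their full parameter range. Table I compares the proofs.

- **Noise properties from the trajectory:** Restarting the motion at a plane gives the density, the convolution rule and, with the law of large numbers, the second moment. No property of the IG law is assumed.
- **Entropy monotonicity without calculation:** An increment of the noise entropy is the mutual information of two correlated vectors, so it is positive. This replaces [1, App. C] and works in every dimension.
- **Elementary closed forms:** For $d=2$, the entropy follows from one integration by parts.

**Table I. Comparison of the proofs**

| Step | Original proof [1] | Mixture approach [5] | This paper |
|---|---|---|---|
| Density | Dynkin's formula, tabulated Green's functions ($d=1,2$) | Quoted IG density, then mixing | One restart, then mixing |
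| Convolution rule | Student and Cauchy Fourier pairs, CF uniqueness | Quoted Laplace transform, CF uniqueness | One restart |
| Second moment | Hessian of the CF | Quoted IG mean | Law of large numbers |
| Entropy monotonicity | Differential identity, quoted bounds on Ei ($d=2$) | Not treated | $I>0$ (all $d$) |
| Entropy for $d=2$ | Quoted Bessel integral | Refers to [1] | Integration by parts |

The tools are classical, and our contribution is the shorter route through them. Observing Brownian motion at successive levels goes back at least to Spitzer [7]. Lee notes this interpretation of the convolution rule after proving the rule by the CF [5, Sec. III-C]. The weight in Lemma 1 is the reflection device used to hedge barrier options [8]. We keep the input law and the maximum-entropy argument of [1], and the mixing and finite-entropy arguments of [5]. The radial tail formula in the Appendix appears, for unit parameters, in [9, App. A].

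The Green's function representation for general receiver shapes in [1, Sec. III] is a separate statement, which we neither use nor reprove.

### C. Organization of this Paper

Section II sets up the model. Section III identifies the noise density, and Section IV gives its convolution rule and moments. Section V proves the capacity bounds, and Section VI concludes. The Appendix evaluates the entropy for $d=2$.

## II. System Model

### A. Physical Model

Fix $d\ge1$. A molecule in $\mathbb R^{d+1}$ starts at height $\lambda>0$ above an absorbing hyperplane. It diffuses with variance rate $\sigma^2$ per coordinate and has constant vertical velocity $v<0$. Put $u=v/\sigma^2$ and $a=|u|>0$.

Rescaling time does not change arrival positions, so we may take $\sigma=1$ and downward speed $a$. The lateral displacement is then a standard Brownian motion $\boldsymbol W_t$ in $\mathbb R^d$. The distance descended is $H_t=at+B_t$, where $B$ is a standard scalar Brownian motion independent of $\boldsymbol W$. On this one trajectory, define for every $\lambda>0$

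$$
\tau_\lambda=\inf\{t\ge0:H_t=\lambda\},\qquad \boldsymbol N_\lambda=\boldsymbol W_{\tau_\lambda}. \tag{1}
$$

We use two textbook facts [10], [11].

- **(F1) Strong Markov property.** Let $\tau$ be a stopping time. Given $\tau<\infty$, the process $(\boldsymbol W_{\tau+t}-\boldsymbol W_\tau,\,H_{\tau+t}-H_\tau)_{t\ge0}$ is a copy of $(\boldsymbol W,H)$, independent of the past up to $\tau$.
- **(F2) Laws of large numbers.** Averages of i.i.d. nonnegative random variables converge almost surely to their mean, finite or not. Also, $B_t/t\to0$ almost surely as $t\to\infty$.

By (F2) and path continuity, $0<\tau_\lambda<\infty$ almost surely. Since $\tau_\lambda$ is independent of $\boldsymbol W$,

$$
\boldsymbol N_\lambda\mid\{\tau_\lambda=t\}\ \sim\ \mathcal N(\boldsymbol0,t\,\mathbb I_d). \tag{2}
$$

### B. Communication Model

A molecule released at lateral position $\boldsymbol X\in\mathbb R^d$ arrives at $\boldsymbol Y=\boldsymbol X+\boldsymbol N$, where $\boldsymbol N$ is a copy of $\boldsymbol N_\lambda$ independent of $\boldsymbol X$. For $P>0$, the capacity in nats is

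$$
C^{(d)}(u,\lambda,P)=\sup_{\mathbb E\|\boldsymbol X\|^2\le P}I(\boldsymbol X;\boldsymbol Y). \tag{3}
$$

Write $h$ for differential entropy. We need two facts from information theory [12].

- **(F3)** Mutual information is nonnegative, and it vanishes only for independent variables.
- **(F4)** If $\boldsymbol Y\in\mathbb R^d$ has a density and $\mathbb E\|\boldsymbol Y\|^2\le Q<\infty$, then $h(\boldsymbol Y)$ is well defined and at most $\frac d2\log(2\pi eQ/d)$.

### C. The FAP Noise Distribution

Set $\nu=(d+1)/2$ and $r=\sqrt{\|\boldsymbol n\|^2+\lambda^2}$. The law $\mathrm{VDFAP}^{(d)}(u,\lambda)$ of [1, Eq. (7)] has density

$$
f_\lambda(\boldsymbol n)=2\lambda e^{a\lambda}\Big(\frac a{2\pi r}\Big)^{\nu}K_\nu(ar),\qquad \boldsymbol n\in\mathbb R^d. \tag{4}
$$

We define the modified Bessel function $K_\nu$ by its standard integral [13, Eq. 10.32.10], which after rescaling reads

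$$
2\Big(\frac ar\Big)^\nu K_\nu(ar)=\int_0^\infty t^{-\nu-1}e^{-r^2/(2t)-a^2t/2}\,\mathrm dt. \tag{5}
$$

## III. Determining the FAP Density

We first check that (1) and (4) describe the same noise.

**Lemma 1 (Arrival Laws).** *For every $\lambda>0$, the time $\tau_\lambda$ has probability density*

$$
q_\lambda(t)=\frac{\lambda e^{a\lambda}}{\sqrt{2\pi t^3}}\,e^{-\lambda^2/(2t)-a^2t/2},\qquad t>0. \tag{6}
$$

*The vector $\boldsymbol N_\lambda$ has density $f_\lambda$, and $f_\lambda\le f_\lambda(\boldsymbol0)<\infty$.*

*Proof.* The density $p_t$ of $H_t\sim\mathcal N(at,t)$ satisfies $e^{-2ay}p_t(y)=p_t(-y)$. Hence the weight $k(y)=(1+e^{-2ay})\mathbf 1_{\{y>0\}}$ satisfies

$$
\mathbb E\,k(H_t-x)=\mathbb P(H_t>x)+e^{2ax}\,\mathbb P(H_t<-x),\qquad x\ge0,\ t>0. \tag{7}
$$

Taking $x=0$ shows that $\mathbb E\,k(H_t)=1$ for every $t>0$.

Now $k(H_t-\lambda)$ vanishes unless $\tau_\lambda<t$. On that event, restart at $\tau_\lambda$. By (F1), the conditional mean of $k(H_t-\lambda)$ is $1$, whatever time remains. So $\mathbb P(\tau_\lambda<t)$ equals (7) at $x=\lambda$. With $\Phi$ the standard normal distribution function, this says

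$$
\mathbb P(\tau_\lambda<t)=\Phi\Big(\frac{at-\lambda}{\sqrt t}\Big)+e^{2a\lambda}\,\Phi\Big(\frac{-at-\lambda}{\sqrt t}\Big).
$$

The derivative in $t$ is

$$
\frac{\lambda+at}{2t}\,p_t(\lambda)+\frac{\lambda-at}{2t}\,e^{2a\lambda}p_t(-\lambda)=\frac\lambda t\,p_t(\lambda)=q_\lambda(t).
$$

By (2), $\boldsymbol N_\lambda$ therefore has density

$$
\int_0^\infty(2\pi t)^{-d/2}e^{-\|\boldsymbol n\|^2/(2t)}q_\lambda(t)\,\mathrm dt.
$$

This integral equals (4) by (5). It is finite, and it is largest at $\boldsymbol n=\boldsymbol0$. ∎

*Remark.* The same proof covers any normalized drift $(\boldsymbol u_{\rm par},-a)$ of length $b>0$, with $a$ any real number. The Gaussian in (2) acquires mean $t\boldsymbol u_{\rm par}$, and the density on $\{\tau_\lambda<\infty\}$ becomes $2\lambda e^{a\lambda+\boldsymbol u_{\rm par}^{\mathsf T}\boldsymbol n}\big(b/(2\pi r)\big)^\nu K_\nu(br)$. This is the general planar formula of [1, Eq. (6)] and [4].

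## IV. Properties of VDFAP Distributions via One Trajectory

This section uses no formula for any density.

### A. Weak Stability

**Lemma 2 (Splitting at a Plane).** *For $\mu,\lambda>0$, the pair $(\tau_{\mu+\lambda}-\tau_\mu,\ \boldsymbol N_{\mu+\lambda}-\boldsymbol N_\mu)$ is a copy of $(\tau_\lambda,\boldsymbol N_\lambda)$, independent of the past up to $\tau_\mu$.*

*Proof.* A continuous path reaches depth $\mu$ before depth $\mu+\lambda$. The pair is therefore the arrival time and position at depth $\lambda$ of the motion restarted at $\tau_\mu$. Apply (F1). ∎

In particular $f_\mu*f_\lambda=f_{\mu+\lambda}$, the property called weak stability in [1].

### B. The Moments

**Lemma 3 (Moments).** *For $\lambda>0$, we have $\mathbb E\boldsymbol N_\lambda=\boldsymbol0$ and $\mathbb E\|\boldsymbol N_\lambda\|^2=d\lambda/a$.*

*Proof.* We use the standard renewal argument. By Lemma 2, $\tau_{m\lambda}$ is the $m$th partial sum of an i.i.d. sequence of copies of $\tau_\lambda$, and it tends to infinity. Since $H_{\tau_{m\lambda}}=m\lambda$, (F2) gives, almost surely,

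$$
\mathbb E\tau_\lambda=\lim_{m\to\infty}\frac{\tau_{m\lambda}}m=\lambda\lim_{m\to\infty}\frac{\tau_{m\lambda}}{H_{\tau_{m\lambda}}}=\frac\lambda a .
$$

Both claims now follow from (2). ∎

## V. Bounds on the Capacity of the VDFAP Channel

Write $\eta(\lambda)=h(\boldsymbol N_\lambda)$. By Lemma 1, this is the entropy of $\mathrm{VDFAP}^{(d)}(u,\lambda)$.

Let $\boldsymbol X$ be any input with $\mathbb E\|\boldsymbol X\|^2\le P$. The output density $f_{\boldsymbol Y}(\boldsymbol y)=\mathbb Ef_\lambda(\boldsymbol y-\boldsymbol X)$ is at most $f_\lambda(\boldsymbol0)$. Independence and Lemma 3 give $\mathbb E\|\boldsymbol Y\|^2\le P+d\lambda/a$. So, by (F4),

$$
-\log f_\lambda(\boldsymbol0)\le h(\boldsymbol Y)\le\frac d2\log\Big(2\pi e\Big(\frac Pd+\frac\lambda a\Big)\Big). \tag{8}
$$

Thus $h(\boldsymbol Y)$ is finite, and taking $\boldsymbol X=\boldsymbol0$ shows that $\eta(\lambda)$ is finite. Consequently, every input with finite second moment satisfies

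$$
I(\boldsymbol X;\boldsymbol Y)=\mathbb E\log\frac{f_\lambda(\boldsymbol Y-\boldsymbol X)}{f_{\boldsymbol Y}(\boldsymbol Y)}=h(\boldsymbol Y)-\eta(\lambda). \tag{9}
$$

For $d=2$, the Appendix shows that

$$
\eta(\lambda)=\log\frac{2\pi e^3\lambda^2}{1+a\lambda}-g(a\lambda), \tag{10}
$$

where, for $s>0$,

$$
g(s)=se^s\big(e\,\mathrm{Ei}(-1-s)-3\,\mathrm{Ei}(-s)\big),\qquad \mathrm{Ei}(-s)=-\int_s^\infty\frac{e^{-x}}x\,\mathrm dx.
$$

### A. Lower Bound on Capacity

**Theorem 1 (Lower Bound).** *Let $d\ge1$, $u=-a<0$ and $\lambda,P>0$. The function $\eta$ is strictly increasing, and*

$$
C^{(d)}(u,\lambda,P)\ \ge\ \sup_{0<\mu\le aP/d}\eta(\lambda+\mu)-\eta(\lambda)\ =\ \eta\Big(\lambda+\frac{aP}d\Big)-\eta(\lambda)\ >\ 0. \tag{11}
$$

*Proof.* For $\mu>0$, take $\boldsymbol X=\boldsymbol N_\mu$ and $\boldsymbol Y=\boldsymbol N_{\mu+\lambda}$ on the same trajectory. By Lemma 2, they form an input–output pair of the channel. Hence (9) gives

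$$
\eta(\lambda+\mu)-\eta(\lambda)=I(\boldsymbol N_\mu;\boldsymbol N_{\mu+\lambda}). \tag{12}
$$

By Lemmas 2 and 3, both vectors are centered and

$$
\mathbb E[\boldsymbol X^{\mathsf T}\boldsymbol Y]=\mathbb E\|\boldsymbol X\|^2=d\mu/a>0 .
$$

They are therefore dependent, so (12) is positive by (F3). As $\lambda$ and $\mu$ are arbitrary, $\eta$ is strictly increasing. The last display also shows that $\boldsymbol X$ is admissible when $\mu\le aP/d$, which proves (11). ∎

**Corollary 1 (Lower Bound for $d=2$).** *For $u=-a<0$ and $\lambda,P>0$,*

$$
\begin{aligned}
C^{(2)}(u,\lambda,P)\ \ge\ &2\log\Big(1+\frac{aP}{2\lambda}\Big)-\log\Big(1+\frac{a^2P}{2(1+a\lambda)}\Big)\\
&+g(a\lambda)-g\Big(a\lambda+\frac{a^2P}2\Big)\ >\ 0 .
\end{aligned}
$$

*Proof.* Evaluate (10) at $\lambda+aP/2$ and at $\lambda$, and substitute in (11). ∎

### B. Upper Bound on Capacity

**Theorem 2 (Upper Bound).** *Let $d\ge1$, $u=-a<0$ and $\lambda,P>0$. Then*

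$$
C^{(d)}(u,\lambda,P)\le\frac d2\log\Big(2\pi e\Big(\frac Pd+\frac\lambda a\Big)\Big)-\eta(\lambda). \tag{13}
$$

*Proof.* Combine (8) with (9). ∎

**Corollary 2 (Upper Bound for $d=2$).** *For $u=-a<0$ and $\lambda,P>0$,*

$$
C^{(2)}(u,\lambda,P)\le\log\Big(\frac P{2\lambda^2}+\frac1{a\lambda}\Big)+\log(1+a\lambda)-2+g(a\lambda).
$$

*Proof.* Substitute (10) in (13). ∎

## VI. Conclusion

By (12), the lower bound of [1] is the information that a molecule's arrival point on one plane carries about its arrival point on a later plane. This identity explains why the rate is achievable, why it is positive, and why the best VDFAP input with the same drift spends the whole budget. Once the noise is identified as an arrival position, Theorems 1 and 2 need only the boundedness of its density.

## Appendix: The Differential Entropy for $d=2$

Let $R=\sqrt{\|\boldsymbol N_\lambda\|^2+\lambda^2}$ be the distance from release to arrival, and put $S(r)=\mathbb P(R>r)$ for $r\ge\lambda$. In two dimensions, $\mathbb P(\|\boldsymbol W_t\|>\rho)=e^{-\rho^2/(2t)}$. Hence (2) and (6) give

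$$
S(r)=\int_0^\infty e^{-(r^2-\lambda^2)/(2t)}q_\lambda(t)\,\mathrm dt
=\frac{\lambda e^{a\lambda}}{re^{ar}}\int_0^\infty q_r(t)\,\mathrm dt
=\frac\lambda r\,e^{-a(r-\lambda)},
$$

because $q_r$ is a probability density. In particular, $-S'=(a+1/r)S$.

The noise is radially symmetric, and the event $\{R\le r\}$ corresponds to a disc of area $\pi(r^2-\lambda^2)$. Therefore

$$
f_\lambda(\boldsymbol n)=-\frac{S'(r)}{2\pi r}=\frac{\lambda(1+ar)}{2\pi r^3}\,e^{-a(r-\lambda)}=:e^{-\ell(r)} .
$$

Here

$$
\ell(\lambda)=\log\frac{2\pi\lambda^2}{1+a\lambda},\qquad \ell'(r)=\frac3r+\frac{a^2r}{1+ar}>0 .
$$

Integration by parts, justified by Tonelli's theorem since $\ell'>0$, yields

$$
\eta(\lambda)=\mathbb E\,\ell(R)=\ell(\lambda)+\int_\lambda^\infty\ell'(r)S(r)\,\mathrm dr .
$$

Put $s=a\lambda$. Using $S/r=-S'-aS$, we have

$$
\ell'(r)S(r)=-3S'(r)+se^{s}e^{-ar}\Big(\frac a{1+ar}-\frac3r\Big).
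$$

The first term integrates to $3$. With $x=ar$, the second integrates to

$$
se^s\int_s^\infty e^{-x}\Big(\frac1{1+x}-\frac3x\Big)\mathrm dx=-g(s),
$$

by the definition of Ei. Thus $\eta(\lambda)=\ell(\lambda)+3-g(a\lambda)$, which is (10). ∎
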